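# Bayesian Persuasion in Sequential Trials with Resubmission Is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a sequential trial, the outcome of an experiment designed by the sender selects an exogenously determined experiment from a finite menu. We let some outcomes of the determined experiments send the case back for another round. With ties broken in the sender's favor, we show that an arbitrarily small probability of resubmission makes the basic questions about trials undecidable. With two states and two actions, there is a fixed trial whose value cannot be compared with a given rational number by any algorithm, and which has no computable optimal policy at some rational prior. Nor can any algorithm take a two-state trial and estimate the receiver's error probability to within $1/100$. We then ask when a trial gives the sender her classical Bayesian persuasion payoff. For two states and the standard approval payoffs, we give an explicit necessary and sufficient condition, as well as an approximation scheme for the sender's value. For three states and two actions, the question is undecidable. For six states and finitely many actions, it is undecidable even if the same determined experiment follows every signal. Consequently, the exact value problem for discounted dynamic persuasion with a static six-valued state and i.i.d. public news is undecidable.

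**Keywords:** Information design · Bayesian persuasion · Undecidability

## 1 Introduction

In information design, a sender influences a receiver's decision by choosing what he learns. When she can commit to any experiment, Kamenica and Gentzkow [8] show that her value is the concave closure of her payoff as a function of the receiver's belief. With two or three states, the solution can be drawn. Much of dynamic information design keeps the state space this small for the same reason, and takes a concave closure in every period.

Su, Subramanian and Schoenebeck [16] observed that a sender facing a regulator or an investor designs only some of the experiments. The others are *determined*, and her own results select which of them is run. For finite trials with two states, they describe optimal signaling by backward iteration. They also give a sufficient condition for a trial to be equivalent to classical Bayesian persuasion. This leaves two natural goals: a general description of optimal signaling in trials, and an exact description of the trials that cost the sender nothing. We show that no effective description of either kind exists once a trial has one common feature, illustrated below.

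*Example 1 (Motivating example: resubmitting a drug application).* A company runs a pilot study of its own design. A rule book maps the pilot's finding to one of finitely many mandatory studies. Most results of the mandatory study lead to a decision. A few lead the regulator to ask for a new submission, and the procedure starts again under the same rules. All earlier results stay on file. The company wants to maximize the probability of approval.

The procedure in this example has no memory, and it can almost always end in the first round. The only payoff-relevant quantity carried between rounds is the receiver's belief. We show that this belief can hold the configuration of a universal computer, and that the sender does best by running the computation correctly.

The model is close to several others. Dynamic persuasion has been studied with a changing state [7,15] and with outside information [1]. Ni, Shen and Tang [13] allow arbitrarily long sequences of experiments from a restricted set and characterize the value as a least majorant. Lower bounds for persuasion such as [5,6] concern running time and let the number of states grow. In stochastic control, planning in partially observable Markov decision processes is undecidable [11], and so is the exact threshold problem for non-rectangular robust processes with static uncertainty [17]. When the hidden variable is static and takes a fixed number of values, reaching a target with probability one is decidable in polynomial time [2,14]. Our setting differs from these control problems in two ways. The sender can split the belief in a continuum of ways in every round, and so can tamper with whatever it encodes. Her success also depends on a Bayesian receiver's best response, which makes even the probability-one question undecidable.

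We borrow several tools. Encoding counters by prime powers is due to Minsky [12], and programs made only of fractions to Conway [3]. Zero tests by branching appear in Lincoln et al. [10], and computable trees without computable paths in Kleene [9]. Bounding a value by a function that no move can increase is the method of Dubins and Savage [4], used for persuasion in [13].

**Contributions:** Throughout, probabilities are rational and ties are broken for the sender. The resubmission probability in Theorems 1, 2, 5 and 6 can be made arbitrarily small.

1. *Optimal signaling.* Take two states and the two-action payoffs of [16]. There is a fixed trial whose exact value problem is undecidable and which, at some prior, has no computable optimal policy (Theorem 1). Given a trial, the receiver's error probability cannot be estimated to within $1/100$ (Theorem 2). The sender's value, in contrast, can be approximated efficiently when the resubmission probability is bounded away from one (Theorem 3).
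2. *Equivalence with classical persuasion.* For two states and these payoffs, we give a necessary and sufficient condition that can be checked one experiment at a time (Theorem 4). For three states and two actions, equivalence is undecidable (Theorem 5).
3. *Exogenous information.* The lower bounds above use a large but fixed number of determined experiments. With six states and finitely many actions, a binary signal followed by a single determined experiment suffices (Theorem 6). The sender then controls nothing except information. Undecidability follows for discounted persuasion with i.i.d. public news (Corollary 1).

## 2 Problem Formulation

A sender (she) and a receiver (he) share a prior on a finite set $\Theta$. The state is drawn once and never changes. At the end of the trial, the receiver chooses one of finitely many actions to maximize his expected utility, breaking ties for the sender. The sender's utility is $0$ or $1$ and depends only on the action. We say that the receiver *approves* when it is $1$.

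Except in Section 4.2, we use the *approval payoffs* of [16]. Each state is good or bad, and the two actions are to approve and to reject. The receiver gets $1$ for approving in a good state or rejecting in a bad state, and $0$ otherwise. He therefore approves exactly when the good states have posterior probability at least $1/2$.

### 2.1 Model of two-phase trials with resubmission

A *trial* consists of $m\ge2$ determined experiments $E_1,\dots,E_m$, which we call *tests*. Test $E_i$ has finitely many outcomes, divided into *final* outcomes $F_i$ and *resubmission* outcomes $R_i$. Outcome $\omega$ has a rational likelihood vector $q_\omega=(\mathbb P(\omega\mid\theta))_{\theta\in\Theta}$.

Each round has two phases. In phase I, the sender runs an experiment of her choice with signals $1,\dots,m$. In phase II, signal $i$ triggers $E_i$. After a final outcome the receiver acts, and after a resubmission outcome a new round begins. All signals and outcomes are public. A *policy* assigns a phase-I experiment to every history, and the sender commits to it in advance. Let $\rho$ be the largest probability of resubmission over all tests and states. We assume $\rho<1$.

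The two-phase model of [16] has two states, two binary tests and $\rho=0$. A designed experiment with $m$ signals is a chain of binary designed experiments, and a test is a tree of binary determined experiments [16, Lemma 6]. So each of our two-state trials is a finite binary trial tree in the sense of [16], with some leaves pointing back to the root.

### 2.2 The sender's optimization problem

We describe a history $h$ by its *mass vector* $z_h=(\mathbb P(\theta,h))_{\theta\in\Theta}$. Write $|z|$ for the sum of the coordinates of $z$. Products and quotients of vectors are coordinatewise. Choosing an experiment at $h$ amounts to splitting $z_h$ into nonnegative *parts* $z_{h,1},\dots,z_{h,m}$. The experiment is *uninformative* if every part is a multiple of $z_h$. Outcome $\omega$ of $E_i$ then produces the vector $q_\omega z_{h,i}$.

Let $v(z)=|z|$ if the receiver approves at $z$, and $v(z)=0$ otherwise. The zero vector counts as approved. The sender's value $V$ is positively homogeneous and satisfies

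$$
V(z)=\max_{z_1+\dots+z_m=z}\ \sum_i Q_i(z_i),\qquad Q_i(z)=\sum_{\omega\in F_i}v(q_\omega z)+\sum_{\omega\in R_i}V(q_\omega z). \tag{1}
$$

Policies form a compact space in the product topology. Since $\rho<1$, the payoff is a uniformly convergent series of upper semicontinuous functions of the prior and the policy. Hence an optimal policy exists and $V$ is upper semicontinuous.

The value never exceeds the classical value, obtained when the sender picks one unrestricted experiment and there are no tests. We call a trial **costless** at a prior if the two values are equal.

In all constructions, $\delta\in(0,1/10]$ is an arbitrary fixed rational number, and the trial is built to satisfy $\rho\le\delta$ unless stated otherwise.

## 3 Binary States in Trials with Resubmission

In this section $\theta_1$ is good, $\theta_2$ is bad, and the payoffs are the approval payoffs. We write $p=\mathbb P(\theta_1)$ and $V(p)=V(p,1-p)$. The *odds* of a mass vector $(a,b)$ are $r=a/b$. A test multiplies the odds by the likelihood ratio of its outcome. We first show that such multiplications can carry out any computation. We then design final outcomes that keep the sender from interfering.

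### 3.1 Computing with likelihood ratios

A *counter machine* has finitely many control states, counters $n_1,\dots,n_d\in\mathbb N$, and finitely many transitions between control states. Each transition increments a counter, decrements a positive counter, or checks that a counter is zero. Several transitions may be enabled at once. A configuration $\gamma=(s,n)$ is *live* if an infinite run starts from it. The following facts are standard.

**Lemma 1.** *There is a counter machine with the following properties.*

1. *It is undecidable whether a given configuration is live.*
2. *There are computable sequences of configurations $\gamma_0(e),\gamma_1(e)$, $e\in\mathbb N$, such that at least one of the two is live for each $e$. No total computable $j:\mathbb N\to\{0,1\}$ makes $\gamma_{j(e)}(e)$ live for every $e$.*
3. *Some live configuration has no computable infinite run.*

*Proof.* Counter machines simulate Turing machines [12]. We take the disjoint union of three machines. The first simulates a given program and gets stuck when it halts.

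In the second, $\gamma_j(e)$ simulates program $e$ on input $e$. It gets stuck if the output is $j$ and runs forever otherwise. If program $e$ computes $j(\cdot)$, then $\gamma_{j(e)}(e)$ is not live.

The third guesses bits $j(0),j(1),\dots$ in turn. After $t$ guesses, it gets stuck if some program $e<t$ outputs $j(e)$ on input $e$ within $t$ steps. Its infinite runs produce exactly the functions $j$ that make every $\gamma_{j(e)}(e)$ live. Such functions exist, and none is computable. ∎

We fix this machine. A trial offers the same tests in every round, so the control state and the counters must both be stored in the odds.

**Definition 1.** A *move* is a finite nonempty set $K$ of positive rationals. Given a finite family $\mathcal M$ of moves, a set $S\subseteq[1,\infty)$ is *sustainable* if every $r\in S\setminus\{1\}$ has a move $K\in\mathcal M$ with $rK\subseteq S$. The union $Z$ of all sustainable sets is the largest sustainable set.

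Thus $1\in Z$, and a number $r>1$ belongs to $Z$ exactly when $rK\subseteq Z$ for some move $K$.

**Lemma 2.** *There are a finite family $\mathcal M$ and a computable injection $N$ from configurations to odd integers greater than $\delta^{-2}$ with the following properties.*

1. *Every move consists of ratios of odd integers, and its minimum is less than $\delta$.*
2. *$N(\gamma)\in Z$ if and only if $\gamma$ is live.*
3. *If $N(\gamma)K\subseteq Z$, then $K$ determines a successor $\gamma'$ of $\gamma$ with $N(\gamma')\in N(\gamma)K$.*

*Proof.* Choose distinct primes $A_j,B_j>1/\delta$ for $0\le j\le d$. Choose further distinct primes $P_1,\dots,P_d$, and $\pi_s$ for each control state $s$, all greater than $\delta^{-1}\max_j\max(A_j,B_j)$. Put $P^n=\prod_jP_j^{n_j}$ and $N(s,n)=\pi_sP^n$. Table 1 lists the moves. Each has a prime that we call its *owner*.

**Table 1.** The moves. The first three rows give one move for each transition from $s$ to $s'$. In the last two rows, $0\le j\le d$ and $X\in\{A_j,B_j\}$.

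| Purpose | Owner | Move |
|---|---|---|
| increment $n_j$ | $\pi_s$ | $\pi_s^{-1}\{\pi_{s'}P_j,\ A_0,\ B_0\}$ |
| decrement $n_j$ | $\pi_s$ | $\pi_s^{-1}\{\pi_{s'}/P_j,\ A_0,\ B_0\}$ |
| check $n_j=0$ | $\pi_s$ | $\pi_s^{-1}\{\pi_{s'},\ A_j,\ B_j\}$ |
| drain $n_i$, for $1\le i\le d$, $i\ne j$ | $X$ | $(XP_i)^{-1}\{A_j,\ B_j\}$ |
| finish | $X$ | $\{1/X\}$ |

Let $\nu_\ell$ denote the exponent of the prime $\ell$. The table gives part 1 and two further facts.

(a) For every prime $\ell$, every move contains some $L<\delta$ with $\nu_\ell(L)\le0$. In the first three rows, one of the last two elements works. In the other rows, take $1/P_i$ or $1/X$.

(b) Every move contains an element in which its owner has exponent $-1$.

*Every element of $Z$ is an integer.* Fix $r\in Z$ and a prime $\ell$. While the current number is not $1$, choose a move that keeps it in $Z$ and multiply by the element given by (a). Each step shrinks the number by a factor of at least ten, and it stays at least $1$. So it reaches $1$. Hence $r$ is rational and $\nu_\ell(r)\ge0$. This holds for all $\ell$.

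By (b), if $r$ is an integer and $rK\subseteq Z$, then the owner of $K$ divides $r$. In particular, $P^n\in Z$ only if $n=0$.

Next let $X\in\{A_j,B_j\}$. At $XP^n$, only moves owned by $X$ can be used. The finishing move works exactly when $n=0$. A draining move for $i\ne j$ works exactly when $n_i\ge1$ and both $A_jP^n/P_i$ and $B_jP^n/P_i$ lie in $Z$. Induction on $\sum_in_i$ gives

$$
XP^n\in Z\iff j=0\ \text{ or }\ n_j=0. \tag{2}
$$

Finally, at $N(\gamma)$ with $\gamma=(s,n)$, only moves of transitions leaving $s$ can be used. By integrality and (2), such a move satisfies $N(\gamma)K\subseteq Z$ exactly when the transition is enabled and its result $\gamma'$ has $N(\gamma')\in Z$. This proves part 3. Iterating it shows that $N(\gamma)\in Z$ implies that $\gamma$ is live. Conversely, (2) shows that $Z\cup\{N(\gamma):\gamma\text{ live}\}$ is sustainable, so it equals $Z$. ∎

We keep $\mathcal M$, $Z$ and $N$ for the rest of the paper.

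### 3.2 Constraints that deter the sender from revealing information

Full revelation earns the sender $a$ at $(a,b)$. We measure her payoff relative to this, by

$$
w(a,b)=v(a,b)-a=\begin{cases}b& a\ge b,\\ -a& a<b.\end{cases}
$$

Let $u(x)=x-x^2/2$ for $0\le x\le1$ and $u(x)=1/2$ for $x\ge1$. Put $U(a,b)=a\,u(b/a)$, with $U(0,b)=0$. For each test define

$$
G_i(z)=\sum_{\omega\in F_i}w(q_\omega z)+\sum_{\omega\in R_i}U(q_\omega z).
$$

**Definition 2.** Test $E_i$ is *admissible* if $G_i\le U$. It is *tight at* $r\in[1,\infty)$ if $G_i(r,1)=U(r,1)$.

Both $G_i$ and $U$ vanish when $a=0$, so admissibility need only be checked at vectors $(1,x)$.

**Lemma 3.** *Suppose that all tests are admissible. Starting from $z=(a,b)$, every policy has payoff*

$$
a+U(z)-\sum_h\Delta_h,\qquad\text{where}\quad \Delta_h=U(z_h)-\sum_iG_i(z_{h,i})\ge0.
$$

*If $z_h$ has odds $r\in[1,\infty)$, then $\Delta_h=0$ exactly when the experiment at $h$ is uninformative and every test it triggers with positive probability is tight at $r$.*

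*Proof.* The trial ends almost surely, so the payoff is $a$ plus the sum of $w$ over all final mass vectors. In $\sum_h\Delta_h$, the term $U(z_h)$ cancels for every history except the initial one. The series converge absolutely because $\rho<1$. This gives the formula.

For $x\in[0,1]$, let $\Lambda_x(a,b)=x^2a/2+(1-x)b$. Then

$$
\Lambda_x(a,b)-U(a,b)=\begin{cases}(b-xa)^2/(2a)& b\le a,\ a>0,\\ (1-x)\big(b-(1+x)a/2\big)& b\ge a.\end{cases}
$$

So $U=\min_x\Lambda_x$, and $U(z_h)\ge\sum_iU(z_{h,i})\ge\sum_iG_i(z_{h,i})$.

Now take $x=1/r$. The first inequality is an equality exactly when $U=\Lambda_x$ on every part. If $x<1$, this means that every part has $b=xa$. If $x=1$, it means that every part has $b\ge a$. The parts then add up to a vector with $b=a$, so each has $b=a$. In both cases the parts are multiples of $z_h$. The second inequality is then an equality exactly when the tests used are tight. ∎

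We now turn moves into tests. Likelihood vectors list the probability in $\theta_1$ first.

The test $E_{\rm stop}$ has three outcomes, all final, with likelihoods $(\frac12,\frac12)$, $(\frac12,0)$ and $(0,\frac12)$.

For a move $K$, let $L_0=\min K<\delta$. Choose positive rationals $\beta_L$, $L\in K$, that sum to one and put so much weight on $L_0$ that

$$
\lambda=\sum_L\beta_LL^2\le\delta,\qquad \mu=\sum_L\beta_LL\le\delta.
$$

The test $E_K$ has the following outcomes:

- for each $L\in K$, a resubmission outcome $(\beta_LL^2,\ \beta_LL)$, which multiplies the odds by $L$;
- a final outcome $((1-\mu)L_0,\ 1-\mu)$;
- a final outcome $(1-\lambda-(1-\mu)L_0,\ 0)$.

**Lemma 4.** *These tests are admissible. The test $E_{\rm stop}$ is tight exactly at $r=1$. The test $E_K$ is tight at $r$ exactly when $rK\subseteq[1,\infty)$.*

*Proof.* For $E_{\rm stop}$, the value $G(1,x)$ is $x/2$ when $x\le1$ and $-1/2$ when $x>1$. Comparing with $u$ gives the claim. For $E_K$,

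$$
G(1,x)=\sum_L\beta_LL^2u(x/L)+(1-\mu)\,w(L_0,x).
$$

If $x\le L_0$, this equals $\sum_L\beta_L(Lx-x^2/2)+(1-\mu)x=u(x)$. If $x>L_0$, the last term is negative. Since $u$ is concave and nondecreasing with $u(0)=0$, we have $u(x/L)\le\max(1,1/L)\,u(x)$. So the sum is at most $(\lambda+\mu)u(x)\le u(x)$, and $G(1,x)<u(x)$. ∎

### 3.3 The optimal signaling structure

Call a policy *computable* if an algorithm returns its signal probabilities at any given history to any given precision.

**Theorem 1.** *There is a two-state trial with approval payoffs and $\rho\le\delta$ such that*

$$
V(p)\le 1-\frac{(1-p)^2}{2p}\qquad\text{for all }p\in[\tfrac12,1), \tag{3}
$$

*and the following statements hold.*

1. *Given a rational $p$, it is undecidable whether equality holds in (3). In particular, it is undecidable whether $V(p)\ge t$ for given rationals $p$ and $t$.*
2. *At some rational prior, optimal policies exist but none is computable.*

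*Proof.* Use $E_{\rm stop}$ and the tests $E_K$ for $K\in\mathcal M$. Lemmas 3 and 4 give $V(p)\le p+U(p,1-p)$, which is (3). We claim that equality holds exactly when $p/(1-p)\in Z$.

Suppose that the odds lie in $Z$. Let the sender trigger one test with certainty in each round. At odds $1$ she uses $E_{\rm stop}$, and at odds $r\in Z\setminus\{1\}$ she uses some $E_K$ with $rK\subseteq Z$. Then every $\Delta_h$ is zero, so equality holds.

Conversely, suppose that equality holds, and take any optimal policy. Every $\Delta_h$ is zero. By Lemmas 3 and 4 and induction on rounds, every history of positive probability has odds in $[1,\infty)$ and uses an uninformative experiment with only tight tests. Let $S$ be the set of odds at these histories. At odds $r\ne1$, the policy uses some $E_K$, and every $E_K$ it uses satisfies $rK\subseteq S$. So $S$ is sustainable and $S\subseteq Z$. This proves the claim.

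Part 1 follows from Lemmas 1 and 2, with $p=N(\gamma)/(N(\gamma)+1)$.

For part 2, take this prior with $\gamma$ from Lemma 1(3). Suppose that some optimal policy is computable. By raising the precision, we can find a signal that it sends with positive probability. This signal triggers a test $E_K$ with $N(\gamma)K\subseteq Z$. Lemma 2(3) gives a successor $\gamma'$ and a resubmission outcome leading to odds $N(\gamma')$. Repeating the procedure at that history computes an infinite run from $\gamma$, a contradiction. ∎

*Remark 1.* If the trial is part of the input, the question whether $V(p)\ge t$ is undecidable at every fixed rational $p\in(0,1)$, including priors below $1/2$. Take $\delta$ so small that $\kappa=p/((1-p)N(\gamma))\le1$ for all $\gamma$. In each test, multiply the $\theta_2$-probabilities of the final outcomes by $\kappa$, and put the remainder on a new final outcome that reveals $\theta_2$. The sum of $w$ under any policy at $(p,1-p)$ then equals its sum in the original trial at $(p,\kappa(1-p))$, whose odds are $N(\gamma)$.

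### 3.4 The receiver's error probability

A regulator judges a trial by how often it leads to the wrong decision once the sender has optimized against it. For this quantity, even a fixed precision is out of reach.

**Theorem 2.** *Consider two-state trials with approval payoffs, prior $2/3$ and $\rho\le\delta$. No algorithm takes every such trial and returns a number within $1/100$ of the receiver's error probability under some optimal policy.*

The algorithm may choose which optimal policy to refer to, so the result does not depend on how the sender selects among them.

*Proof.* Given $e$, we add two tests $E^0,E^1$ to the trial of Theorem 1. For $E^j$, put

$$
N=N(\gamma_j(e))>100,\qquad \alpha=j/50,\qquad \xi=\delta\,u(1/N)\le10^{-3},\qquad t=3/8+\alpha-\xi.
$$

The test has one resubmission outcome $(\delta,\,2\delta/N)$ and the final outcomes $(t,2t)$ and $(\alpha,4\alpha)$. These probabilities sum to less than one in each state. The remainder goes to final outcomes that reveal the state.

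We check that $E^j$ is admissible and tight exactly at $r=2$. For $x>1/2$, we have $G(1,x)\le\delta/2-t<0$. On $[0,1/2]$, consider

$$
f(x)=u(x)-\delta\,u(2x/N)-(3/4-2\xi)x.
$$

This quadratic vanishes at $0$ and $1/2$. Hence $f(x)=\kappa x(1/2-x)$ with $\kappa=(1-4\delta/N^2)/2>0.49$. Moreover,

$$
u(x)-G(1,x)=\begin{cases}f(x)-6\alpha x& 0\le x\le1/4,\\ f(x)+\alpha(1-2x)& 1/4<x\le1/2.\end{cases}
$$

The first expression is at least $(\kappa/4-0.12)x$, which is positive for $x>0$. The second is nonnegative and vanishes only at $x=1/2$.

The prior has odds $2$, where $E^0$ and $E^1$ are the only tight tests. Resubmission after $E^j$ gives odds $N(\gamma_j(e))$. Under a policy with all $\Delta_h=0$, the later odds are ratios of odd integers, so the new tests are never tight again. At least one $\gamma_j(e)$ is live, so the bound in Lemma 3 is attained. By the proof of Theorem 1, every optimal policy starts with an uninformative experiment and triggers only tests $E^j$ with $\gamma_j(e)$ live.

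Let $y$ be the probability that an optimal policy starts with $E^1$. Its payoff exceeds the prior by

$$
\mathbb P(\text{approve},\theta_2)-\mathbb P(\text{reject},\theta_1)=U(\tfrac23,\tfrac13)=\tfrac14.
$$

When $E_K$ or $E_{\rm stop}$ is tight, it never causes rejection in $\theta_1$. So the only false rejection comes from the outcome $(\alpha,4\alpha)$ of $E^1$, and it has probability $y/75$. The error probability is therefore $1/4+2y/75$.

Given an estimate within $1/100$, put $j(e)=1$ if the estimate exceeds $1/4+1/75$, and $j(e)=0$ otherwise. If $\gamma_1(e)$ is not live, then $y=0$ and $j(e)=0$. If $\gamma_0(e)$ is not live, then $y=1$ and $j(e)=1$. So $\gamma_{j(e)}(e)$ is always live, contradicting Lemma 1(2). ∎

### 3.5 Approximately optimal signaling

The sender can nevertheless come close to her value with a simple policy.

**Theorem 3.** *Given a two-state trial with approval payoffs, a rational prior and a rational $\varepsilon>0$, one can compute a policy with payoff at least $V(p)-\varepsilon$, together with its exact payoff. The running time is polynomial in the input length, $1/\varepsilon$ and $1/(1-\rho)$.*

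*Proof.* Let $M=\lceil3/(\varepsilon(1-\rho))\rceil$. A *grid split* has one or two nonzero parts, with distinct posteriors in $\{0,1/M,\dots,1\}$. Each belief has at most $m^2(M+1)^2$ grid splits. We claim that at every belief $p$, one of them has $\sum_iQ_i(z_i)\ge V(p)-3/M$. This is clear for $p=0$, so let $p>0$.

Write $Q_i(y)=Q_i(y,1-y)$. Since $v(a,b)\le2a$, we have $Q_i(y)\le2y$. For $y'\ge y$ we also have $Q_i(y')\ge Q_i(y)-(y'-y)$. Indeed, under the same continuation policy, every approved history stays approved, and the probability of that set changes by at most $y'-y$.

Take an optimal split with weights $t_i$ and posteriors $y_i$. Round each $y_i$ up to a grid point $\bar y_i$, which loses at most $1/M$. The new mean $\bar p$ lies in $[p,p+1/M]$. Multiply all weights by $p/\bar p$, which loses at most $(1-p/\bar p)\,2\bar p\le2/M$. With a suitable $\tau_0$, the resulting weights are feasible for the linear program

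$$
\max_{\tau\ge0}\ \sum_{i=1}^m\tau_iQ_i(\bar y_i)\quad\text{s.t.}\quad \sum_{i=1}^m\tau_i(\bar y_i,1-\bar y_i)+\tau_0(0,1)=(p,1-p).
$$

A basic optimal solution has at most two nonzero variables, with independent columns. If $\tau_0>0$, we send that part to an unused test, which exists because $m\ge2$. This proves the claim.

Restricting the sender to grid splits gives a finite Markov decision process. Its states are the prior and the beliefs obtained from a grid point by one resubmission outcome. It stops with probability at least $1-\rho$ in each round, so linear programming solves it exactly in polynomial time. The splits from the claim lose at most $3/M$ per round in (1), and the expected number of rounds is at most $1/(1-\rho)$. ∎

So the strict inequality $V(p)<t$ can always be certified. Together with the reduction in Theorem 1, this makes the question whether $V(p)\ge t$ complete for the co-recursively enumerable sets.

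### 3.6 Comparison with classical Bayesian persuasion

The classical value is $\min(2p,1)$. Lemma 1 of [16] shows that a two-phase trial without resubmission attains it if one test is trivial. Despite Theorem 1, the exact condition is simple.

**Theorem 4.** *Consider a two-state trial with approval payoffs and a prior $p\in(0,1)$ with odds $r$. Write $q_\omega=(q_{\omega1},q_{\omega2})$.*

1. *For $p\le1/2$, the trial is costless if and only if there are a test $E_i$ and a finite $\bar r\ge r$ such that $\bar r\,q_{\omega1}=q_{\omega2}$ for all $\omega\in F_i$ with $q_{\omega1}>0$, and $q_{\omega1}\le q_{\omega2}$ for all $\omega\in R_i$.*
2. *For $p\ge1/2$, the trial is costless if and only if some test $E_i$ has $r\,q_{\omega1}\ge q_{\omega2}$ for all $\omega\in F_i$, and $q_{\omega1}\ge q_{\omega2}$ for all $\omega\in R_i$.*

*Proof.* (1) We have $v(a,b)\le2a$, with equality exactly when $a=0$ or $a=b$. So a policy earns $2p$ exactly when all its final vectors have one of these forms.

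Suppose that the condition holds. At a history with $a\le\bar rb$, send $(a,a/\bar r)$ to $E_i$ and the remaining bad mass to another test. The final vectors have the required form, and $a\le\bar rb$ still holds after resubmission.

Conversely, take a policy that earns $2p$. Since $\rho<1$, every test has a final outcome with $q_{\omega1}>0$. A part with $a>0$ sent to a test must have odds $q_{\omega2}/q_{\omega1}$ for every such outcome. These parts therefore have only finitely many different odds. Let $\bar r$ be the largest, attained at $E_i$. All parts satisfy $a\le\bar rb$, so all histories do too. At the initial history this gives $r\le\bar r$. After the resubmission outcomes of $E_i$ it gives $q_{\omega1}\le q_{\omega2}$.

(2) If the condition holds, always triggering $E_i$ guarantees approval. Conversely, consider the odds at which $V(z)=|z|$. By upper semicontinuity they form a closed subset of $[1,\infty]$, which contains $r$. Let $r_0\le r$ be its minimum. In an optimal split at odds $r_0$, every nonzero part satisfies $V(z_i)\ge Q_i(z_i)=|z_i|$, so it has odds at least $r_0$. Hence every such part has odds exactly $r_0$. Take any test that is used. Its final outcomes are approved, and its resubmission outcomes lead to odds at least $r_0$. This gives the two inequalities. ∎

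## 4 Multiple States in Trials with Resubmission

We now show that Theorem 4 has no effective analogue for three states. We then remove the sender's influence over which test is run.

### 4.1 Three states and classical Bayesian persuasion

Add a second good state $\theta_3$ and write $z=(a,b,c)$. The receiver approves when $a+c\ge b$. We use priors proportional to

$$
z^r=(r,\ 1,\ 1/r),\qquad r>0.
$$

Since $r+1/r\ge2$, the receiver approves at these priors, and the classical value is $1$. The trial is costless exactly when the sender can obtain approval with probability one.

**Theorem 5.** *There is a three-state trial with approval payoffs and $\rho\le\delta$ for which it is undecidable whether the trial is costless at a given rational prior.*

*Proof.* The test $E'_{\rm stop}$ has the final outcomes $(\frac12,\frac12,0)$, $(0,\frac12,\frac12)$ and $(\frac12,0,\frac12)$. For each $K\in\mathcal M$, the test $E'_K$ has the following outcomes:

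- for each $L\in K$, a resubmission outcome $\zeta\,(L,1,1/L)$;
- a final outcome $\zeta\,(1,1,0)$;
- a final outcome carrying the remaining probability.

The rational $\zeta>0$ is so small that the last outcome has probability at least $1-\delta$ in every state.

Let $C=\{z:V(z)=|z|\}$. Say that $z$ *passes* a test if all the resulting final vectors are approved and all the resulting resubmission vectors lie in $C$. By (1), a vector that passes a test lies in $C$, and every vector in $C$ is a sum of such vectors. Passing $E'_{\rm stop}$ means $a\ge b$ and $c\ge b$. Passing $E'_K$ requires $a\ge b$. So $a\ge b$ throughout $C$.

*Step 1: $b^2\le ac$ on $C$.* We prove by induction on $t$ that

$$
b^2\le a\,(c+\delta^tb)\qquad\text{for all }(a,b,c)\in C. \tag{4}
$$

For $t=0$ this follows from $a\ge b$. The geometric mean is concave, so (4) defines a convex cone for each $t$. It therefore suffices to prove the inductive step for a vector that passes a test. If it passes $E'_{\rm stop}$, then $b^2\le ac$. If it passes $E'_K$, let $L=\min K<\delta$. Then $(La,b,c/L)\in C$, so

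$$
b^2\le La\,(c/L+\delta^tb)\le a\,(c+\delta^{t+1}b).
$$

Letting $t\to\infty$ completes the step.

*Step 2: a split of $z^r$ into vectors of $C$ is uninformative.* On $C$ we have

$$
a/r+rc-2b\ \ge\ 2\sqrt{ac}-2b\ \ge\ 0.
$$

The left side is linear, and within $C$ it vanishes only at multiples of $z^r$. It vanishes at $z^r$, so it vanishes at every part.

*Step 3: $z^r\in C$ exactly when $r\in Z$.* Let $S=\{r:z^r\in C\}$, a subset of $[1,\infty)$. By Step 2, $z^r$ itself passes some test for each $r\in S$. It passes $E'_{\rm stop}$ only if $r=1$, and it passes $E'_K$ only if $rK\subseteq S$. So $S$ is sustainable and $S\subseteq Z$.

Conversely, let $r\in Z$. The sender triggers $E'_{\rm stop}$ at $r=1$, and otherwise some $E'_K$ with $rK\subseteq Z$. All outcomes of $E'_{\rm stop}$ are approved at $r=1$. The outcome $\zeta(1,1,0)$ is approved because $r\ge1$. The remaining final outcome is approved because $(1-\delta)(r+1/r)\ge1$. Each resubmission leads to a multiple of some $z^{rL}$ with $rL\in Z$. So approval has probability one.

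Lemmas 1 and 2 now give the theorem. ∎

The sender's loss relative to classical persuasion therefore cannot be approximated within any multiplicative factor, since that would decide whether it is zero.

### 4.2 Determined experiments versus exogenous information

Su et al. [16] distinguish determined experiments, which may depend on the sender's signal, from exogenously given information, which does not. So far we have relied on that dependence. We now show that information alone can reproduce it, at the price of three more states and a richer decision problem. In each round the sender will be forced to reveal a little about the new states, and the direction in which she moves the belief will take the place of her choice of test.

We need two preparatory lemmas.

**Lemma 5.** *Every finite union of rational polyhedral cones in $\mathbb R_+^\Theta$ is the approval set of a receiver with finitely many actions and rational utilities.*

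*Proof.* List all the defining inequalities as $\ell_1\ge0,\dots,\ell_J\ge0$, writing each equation as two inequalities. The actions are the subsets $I\subseteq\{1,\dots,J\}$. Give $I$ the expected utility $\sum_{j\in I}\ell_j(z)$ at belief $z$. Then $I$ is optimal exactly when

$$
\{j:\ell_j(z)>0\}\subseteq I\subseteq\{j:\ell_j(z)\ge0\}.
$$

Give the sender utility $1$ from $I$ if it contains all the defining inequalities of one of the cones, and $0$ otherwise. Some optimal action gives her $1$ exactly when $z$ lies in the union. ∎

For $g\in\mathbb R_+^3$, let $\operatorname{am}(g)$ and $\operatorname{gm}(g)$ be the arithmetic and geometric means of its coordinates. Let $\mathbf 1=(1,1,1)$.

**Lemma 6.** *For every $m$, there are distinct positive rational vectors $k_i^+,k_i^-\in\mathbb R^3$, $1\le i\le m$, called markers, and a rational $\eta\in(0,1/9]$ with the following properties.*

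1. *Every marker has $\operatorname{am}(k)=1$ and $2/5\le\operatorname{gm}(k)\le3/5$.*
2. *For each $i$, the vector $\mathbf 1$ is a convex combination of $k_i^+$ and $k_i^-$.*
3. *Any two distinct markers satisfy $\operatorname{am}(k'/k)\ge1+\eta$.*

*Proof.* In the triangle $\{k\ge0:\operatorname{am}(k)=1\}$, take $m$ distinct rational lines through $\mathbf 1$. Along each of the $2m$ rays, $\operatorname{gm}$ goes from $1$ to $0$, so we can choose a point where it equals $1/2$. The ratio of two such points is a nonconstant vector with geometric mean $1$. Its arithmetic mean therefore exceeds $1$. Moving the points slightly along their rays makes them rational and preserves these strict inequalities. ∎

**Theorem 6.** *There are a six-state decision problem with finitely many actions and a single test $E$, with resubmission probability at most $\delta$, that have the following property. For any fixed number of signals, at least two, consider the trial in which every signal triggers $E$. It is undecidable whether this trial is costless at a given rational prior.*

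*Proof.* Number the tests of Theorem 5 as $E'_1,\dots,E'_m$, with resubmission outcomes $R_i$, and keep the set $C$ from that proof. Let $\Gamma_i\subseteq\mathbb R_+^3$ be the polyhedral cone on which all final outcomes of $E'_i$ are approved. It contains every vector with $b=0$. Assign the markers $k_i^\pm$ to $E'_i$.

*Construction.* Add three states, and write mass vectors as $(z,g)$ with $z=(a,b,c)$ and $g\in\mathbb R^3_+$. Define

$$
\Gamma=\{(z,g):\operatorname{am}(g)\ge(1+\eta)b\}\ \cup\ \bigcup_{i,\pm}\{(z,g):g=b\,k_i^\pm,\ z\in\Gamma_i\}.
$$

For each $i$, each marker $k$ of $E'_i$ and each $\omega\in R_i$, the test $E$ has a resubmission outcome $(k,\omega)$ with likelihood vector

$$
\epsilon\,\big(q_\omega,\ q_\omega(\theta_2)/k\big).
$$

Here $q_\omega(\theta_2)>0$, and the rational $\epsilon>0$ is so small that these outcomes have total probability at most $\delta$ in every state. Outcome $(k,\omega)$ replaces $z$ by $\epsilon q_\omega z$ and divides $g/b$ by $k$.

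There are two final outcomes. The first has probability $1/2$ in each new state and $0$ in each old state. The second carries the remaining probability, a positive vector $f$. By Lemma 5, we can give the receiver the approval set $f\Gamma$.

Every vector with $b=0$ is approved, so the first final outcome always is. Hence a policy obtains approval with probability one exactly when

$$
\text{every part at every history lies in }\Gamma. \tag{5}
$$

Take the prior proportional to $(z^r,\mathbf 1)$. Dividing this vector by $f$ gives $b\le10/9$ and $\operatorname{am}(g)\ge2$. So the prior is approved and the classical value is $1$. By Lemmas 1 and 2, it remains to show that some policy satisfies (5) exactly when $r\in Z$.

*Suppose that $r\in Z$.* Then $z^r$ passes some test $E'_i$. Using two signals, the sender splits $(z^r,\mathbf 1)$ into multiples of $(z^r,k_i^+)$ and $(z^r,k_i^-)$. Both lie in $\Gamma$. Let $k'$ be the realized marker, and suppose that the resubmission outcome $(k,\omega)$ follows.

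If $k=k'$, the new vector is a multiple of some $(z^{rL},\mathbf 1)$ with $rL\in Z$, and she repeats the procedure.

If $k\ne k'$, she reveals nothing from then on. At first $g/b=k'/k$, whose arithmetic mean is at least $1+\eta$. After one or more further resubmissions,

$$
\operatorname{am}(g/b)\ \ge\ \operatorname{gm}(g/b)\ \ge\ \frac{2/5}{(3/5)^2}\ =\ \frac{10}{9}\ \ge\ 1+\eta.
$$

So (5) holds.

*Suppose that a policy satisfies (5).* Let $C'$ be the convex cone generated by all $z$ such that $(z,b\mathbf 1)$ is the mass vector of some history. Then $z^r\in C'$.

Consider such a history. It has $\operatorname{am}(g)=b$, while $\operatorname{am}(g)\ge b$ throughout $\Gamma$. So each of its parts has $\operatorname{am}(g)=b$. Each part therefore has the form $(y,\,y(\theta_2)k)$, where $k$ is a marker of some $E'_i$ and $y\in\Gamma_i$. This includes parts with $y(\theta_2)=0$, for which any marker will do. For each $\omega\in R_i$, the outcome $(k,\omega)$ turns this part into a vector $(z',b'\mathbf 1)$ with $z'=\epsilon q_\omega y$. Hence $q_\omega y\in C'$.

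Now merge the parts that belong to the same $E'_i$, and take nonnegative combinations over histories. Since $\Gamma_i$ and $C'$ are convex cones, every $z\in C'$ splits as $z=\sum_iz_i$ with $z_i\in\Gamma_i$ and $q_\omega z_i\in C'$ for all $\omega\in R_i$. These splits define a policy in the three-state trial that is always approved. So $C'\subseteq C$, and $r\in Z$ by Step 3 of Theorem 5. ∎

In Theorem 6, the chance that the trial ends depends on the state. This dependence can be removed if we compare the value with a given number. Consider the following model of *dynamic persuasion with public news*. The state is static. In each period, the sender publicly runs any experiment, and a short-lived receiver who knows the public history acts. Then a public signal arrives, i.i.d. across periods given the state. The sender maximizes her normalized discounted payoff.

**Corollary 1.** *There is an instance of dynamic persuasion with public news, with six states, finitely many actions and news outcomes, and discount factor $1/2$, for which it is undecidable whether the value at a given rational prior is at least a given rational number.*

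*Proof.* The model is a trial in which every signal triggers the same test. That test ends the trial with probability $1/2$ in every state, and otherwise draws the news and resubmits. By Carathéodory's theorem, seven signals attain the concave closure in (1), so restricting the sender to seven signals does not change the value.

Let the news consist of the outcomes $(k,\omega)$ from Theorem 6, with the same likelihoods, and let it reveal the state with the remaining probability. Give the receiver the approval set $\Gamma$. He rejects once $\theta_2$ is revealed, and approves once any other state is revealed.

Let $\sigma$ be the probability of non-revealing news in state $\theta_2$. Under every policy, the news reveals $\theta_2$ before the trial ends with probability $\mathbb P(\theta_2)(1-\sigma)/(2-\sigma)$. So the value is at most the rational number

$$
1-\mathbb P(\theta_2)\,\frac{1-\sigma}{2-\sigma}.
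$$

Equality holds exactly when some policy satisfies (5) at all histories without revealing news. At the prior proportional to $(z^r,\mathbf 1)$, the proof of Theorem 6 shows that this happens exactly when $r\in Z$. ∎

For approval payoffs, Theorem 4 shows that the three states in Theorem 5 cannot be reduced to two. We do not know whether Theorem 6 holds with fewer states or with two actions, or whether two tests suffice in Theorem 1.

## References

1. Bizzotto, J., Rüdiger, J., Vigier, A.: Dynamic persuasion with outside information. American Economic Journal: Microeconomics 13(1) (2021)
2. Chatterjee, K., Doyen, L., Raskin, J.-F., Sankur, O.: The value problem for multiple-environment MDPs with parity objective. arXiv:2504.15960 (2025)
3. Conway, J.H.: FRACTRAN: a simple universal programming language for arithmetic. In: Open Problems in Communication and Computation. Springer (1987)
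4. Dubins, L.E., Savage, L.J.: How to Gamble If You Must. McGraw-Hill (1965)
5. Dughmi, S., Kempe, D., Qiang, R.: Persuasion with limited communication. In: EC (2016)
6. Dughmi, S., Xu, H.: Algorithmic Bayesian persuasion. In: STOC (2016)
7. Ely, J.C.: Beeps. American Economic Review 107(1) (2017)
8. Kamenica, E., Gentzkow, M.: Bayesian persuasion. American Economic Review 101(6) (2011)
9. Kleene, S.C.: Recursive functions and intuitionistic mathematics. In: Proceedings of the International Congress of Mathematicians 1950 (1952)
10. Lincoln, P., Mitchell, J., Scedrov, A., Shankar, N.: Decision problems for propositional linear logic. Annals of Pure and Applied Logic 56 (1992)
11. Madani, O., Hanks, S., Condon, A.: On the undecidability of probabilistic planning and related stochastic optimization problems. Artificial Intelligence 147 (2003)
12. Minsky, M.L.: Computation: Finite and Infinite Machines. Prentice-Hall (1967)
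13. Ni, B., Shen, W., Tang, P.: Sequential persuasion using limited experiments. arXiv:2303.10619 (2023)
14. Raskin, J.-F., Sankur, O.: Multiple-environment Markov decision processes. arXiv:1405.4733 (2014)
15. Renault, J., Solan, E., Vieille, N.: Optimal dynamic information provision. Games and Economic Behavior 104 (2017)
16. Su, S.-T., Subramanian, V.G., Schoenebeck, G.: Bayesian persuasion in sequential trials. arXiv:2110.09594 (2021)
17. The complete computational complexity of discounted robust Markov decision processes. arXiv:2612.22698 (2026)
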